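# A Square-Root Barrier for Revenue Management on Large Networks under the Randomized Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quantity-based network revenue management with stationary Poisson demand, $m$ resources, $n$ customer classes and horizon $T$. On each fixed network, re-solving heuristics lose only a constant relative to the optimal policy, whereas static heuristics can lose order $\sqrt T$. We ask whether this improvement survives when the size of the network is counted. Assuming the randomized exponential time hypothesis, in the worst case it does not. For every $\delta>0$, no policy running in time polynomial in $m$, $n$ and $T$ has revenue loss at most $2^{o(\sqrt{m+n})}T^{1/2-\delta}$ on all networks. No algorithm with such a running time estimates the optimal revenue to this accuracy either. Both statements hold when each class uses one unit of at most three resources, fares equal the number of resources used, arrival rates are 1 or 2, and capacities lie between $T$ and $3T$. Under the same restrictions with two resources per class, known methods give a loss that is polynomial in $n$ and independent of $T$.

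## 1. Introduction

In *network revenue management* (NRM), a firm sells perishable resources to customers who arrive over a finite horizon. Each customer requests a bundle at a fixed fare and must be accepted or rejected at once. For an airline, the resources are flight legs and the bundles are itineraries.

Dynamic programming solves the problem, but with $m$ resources and capacities of order $T$ it needs about $T^m$ states. Heuristics are used because $m$ is large. They are judged by their *revenue loss*, the expected revenue of the optimal policy minus their own. Yet the standard analysis fixes the network and lets only the horizon and the capacities grow. This paper asks what can be guaranteed when the network grows too.

### 1.1 Re-solving heuristics and their constants

Static controls built from the deterministic linear program (DLP) lose $O(\sqrt T)$ (Gallego and van Ryzin 1997, Talluri and van Ryzin 1998). For booking limits, the hidden factor is polynomial in the network size. Re-solving the DLP improves the rate. Reiman and Wang (2008) obtain $o(\sqrt T)$, and Jasin and Kumar (2012) obtain $O(1)$ under nondegeneracy. Bumpensanti and Wang (2020) and Vera and Banerjee (2021) remove that assumption, following Arlotto and Gurvich (2019) for one resource. Bounded loss is now known with unknown arrival probabilities (Li, Wang and Zhang 2024) and without solving any LP (Li and Zhang 2026).

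These constants depend on the sensitivity of the DLP, which can be exponential in $m$. The proofs bound the *regret* against a benchmark that sees future demand. For regret, exponential dependence is unavoidable, by a construction of Zhang (2026) reported in Li and Zhang (2026, §3.2). But that lower bound applies to the optimal policy as well, so it shows only that the benchmark can be loose. It leaves open whether some efficient policy has a *revenue loss* that is independent of $T$ and polynomial in the network size.

### 1.2 Main contributions

We show that no such policy exists if the randomized exponential time hypothesis (rETH) holds. In fact, under rETH no polynomial-time policy lowers the exponent $1/2$ uniformly over networks (Theorem 1). The same barrier holds for computing the optimal revenue (Theorem 2), and hence for every efficiently computable upper bound.

The hard instances are *simple* in the sense of Definition 1. They have no rare classes, no extreme fares and no small capacities, and the objective is just the number of seats sold. Table 1 summarizes the results.

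**Table 1.** Revenue loss of polynomial-time policies on simple instances.

| Resources per class | Type of guarantee | Attainable by known methods (Prop. 1) | Impossible under rETH (Thm. 1) |
|---|---|---|---|
| at most 3 | polynomial in $m,n$ | $O(n\sqrt T)$ | $\mathrm{poly}(m,n)\,T^{1/2-\delta}$ |
| at most 3 | independent of $T$ | $O(n^4 3^m)$ | $2^{o(\sqrt{m+n})}$ |
| at most 2 | both | $O(n^4)$ | |

The obstacle in the proof is stationarity. A reduction would like to alternate decisions and random events, but here every class arrives throughout the horizon. We create the alternation with time scales. The digits of a Poisson total become predictable one after another as the horizon ends, and a large booking quota must be filled earlier than a small one. The seller can still revise part of every decision after seeing the next digit. We design the payoffs so that these revisions do not accumulate.

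### 1.3 Other related work

Papadimitriou (1985) connects sequential decisions under uncertainty with complexity theory. Papadimitriou et al. (2021) prove that the optimal online policy for stochastic matching is PSPACE-hard to approximate under a fixed arrival order. Teng and Yang (2026) study hardness for random-order and i.i.d. arrivals. In matching, each resource is used once, so the entire revenue is at most $m$ times the largest reward. Such results are therefore compatible with a polynomial additive loss. Hardness results for two-stage stochastic linear programs (Hanasusanto et al. 2016) concern very high accuracy, whereas we allow enough time to evaluate any efficient policy by simulation.

We borrow the sum-check protocol of Lund et al. (1992), the idea of eliciting answers through rewards (Azar and Micali 2012), and iterated tent maps as small piecewise linear circuits (Telgarsky 2016).

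### 1.4 Notation

Let $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. For a vector $x$, the norm $\|x\|$ is the *average* absolute value of its coordinates. The notation $O(\cdot)$ hides absolute constants, and $O_b(\cdot)$ hides constants that depend on a parameter $b$.

## 2. Problem Formulation and Approximations

Customers of class $j\in[n]$ arrive during $[0,T]$ according to independent Poisson processes of rates $\lambda_j$. An accepted customer pays $r_j$ and consumes the column $A_j$ of a matrix $A$. Resource $l\in[m]$ has capacity $C_l$. A policy is non-anticipating, may randomize, and must respect the capacities on every sample path. We write $v^\pi$ for the expected revenue of policy $\pi$ and $v^*=\sup_\pi v^\pi$.

**Definition 1.** An instance is *simple* if:

- $A$ is a 0–1 matrix with between one and three ones in each column;
- $r_j$ is the number of ones in $A_j$, and $\lambda_j\in\{1,2\}$;
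- $T$ is a positive integer, and each $C_l$ is an integer in $[T,3T]$.

### 2.1 Computational framework

A randomized algorithm is *efficient* if its running time is bounded by a fixed polynomial in $m$, $n$ and $T$. A policy is efficient if one algorithm, given the instance and the history, makes each decision in time polynomial in $m$, $n$, $T$ and the number of arrivals so far. This permits solving polynomially many LPs, or simulating polynomially many demand scenarios, at every arrival.

**Assumption 1 (rETH).** There is $\gamma_0>0$ such that no bounded-error randomized algorithm decides 3-SAT with $N$ variables in time $O(2^{\gamma_0N})$.

### 2.2 What known heuristics achieve

The DLP value is $v^{\rm DLP}=\max\{r^\top x: Ax\le C,\ 0\le x\le\lambda T\}$. The hindsight optimum $v^{\rm HO}$ is the expected value of the same LP with $\lambda T$ replaced by the realized demand. As usual, $v^*\le v^{\rm HO}\le v^{\rm DLP}$. Let $\alpha$ be the largest absolute entry in the inverse of an invertible submatrix of $A$.

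**Proposition 1.** *On simple instances:*

1. *A static booking-limit policy satisfies $v^{\rm DLP}-v^\pi\le 8n\sqrt T$.*
2. *An efficient re-solving policy satisfies $v^{\rm HO}-v^\pi=O(n^4\alpha^2)$. This is always $O(n^43^m)$, and it is $O(n^4)$ if every class uses at most two resources.*

This follows from known arguments. Appendix A gives a short proof that tracks the network size.

## 3. Slow Decisions in a Stationary Network

Re-solving works by postponement. Demand fluctuations move the hindsight solution by order $\sqrt T$, so the doubtful decisions can wait until near the end. We first show how a small network defeats this.

### 3.1 An example

Let $x$ be the number of accepted customers of a class, and call $M$ its *range*. To *split* the class, add two children with counts $x_1,x_2$, a helper with count $x_0$, and three resources:

$$x+x_1+x_2\le M,\qquad x_0+x_1\le M/2,\qquad x_0+x_2\le M/2. \tag{1}$$

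All three resources sell out exactly when $x_1=x_2=(M-x)/2$ and $x_0=x/2$. The children have range $M/2$.

A chain of $\frac12\log_2T$ splits shrinks a count by the factor $\sqrt T$. Let the last class in the chain share a resource with a class whose demand fluctuates by $\sqrt T$. Absorbing that fluctuation requires changing the first count by order $T$, which cannot be postponed.

Such chains also show that $\alpha$ can be exponential for 0–1 matrices. A side remark in Appendix B.2 of the arXiv version of Bumpensanti and Wang (2020) states a linear bound. Their theorem does not use it.

### 3.2 Hinge programs

The example extends to a general class of control problems.

**Definition 2.** Let $T$ be a power of 64. A *hinge program* has three kinds of variables.

- **Signals.** For $i\in[L]$, $Z_i(\cdot)$ is a rate-one Poisson process, and $\xi_i=(Z_i(T)-T)/\sqrt T$.
- **Slow variables.** Slow variable $j$ has its own rate-one Poisson stream and a quota $M_j\in[T^{5/6},T]$ that is a power of two. A *strategy* accepts at most $M_j$ of these arrivals, online. The value $u_j$ is the number accepted divided by $M_j$.
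- **Fast variables.** A vector $w$ with coordinates in $[0,1]$ is chosen at time $T$.

All streams are independent. A strategy observes their past and an independent random seed. The program also specifies affine forms $\ell_l(u,w,\xi)$ with rational coefficients and constant terms in $[-1,1]$. Its cost and value are

$$G(u,\xi)=\min_w\sum_l\ell_l(u,w,\xi)^+,\qquad G^*=\inf_{\text{strategies}}\mathrm E\,G(u,\xi).$$

It has *size at most $\nu$* if its variables, forms and nonzero coefficients number at most $\nu$ in total.

**Proposition 2.** *Let $T$ be sufficiently large. Given a hinge program of size at most $\nu\le T^{1/3}$, one can compute in polynomial time an integer $V$ and a simple instance with horizon $T$ and $m+n=O(\nu\log T)$ such that*

$$\Big|v^*-V+\frac{\sqrt T}{4\nu}\,G^*\Big|=O(\nu T^{1/3}).$$

Splits produce the coefficients, and each $\ell_l^+$ becomes the unsold capacity of one resource. The proof is in Appendix B.

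## 4. The Square-Root Barrier

**Theorem 1.** *Assume rETH and fix $\delta>0$. For every efficient policy $\pi$ there are a constant $c>0$ and simple instances with arbitrarily large $T$ such that*

$$T\ge 2^{c\sqrt{m+n}}\qquad\text{and}\qquad v^*-v^\pi>T^{1/2-\delta}.$$

*In particular, no efficient policy has loss at most $2^{o(\sqrt{m+n})}T^{1/2-\delta}$ on all simple instances.*

**Theorem 2.** *Assume rETH and fix $\delta>0$. For every efficient algorithm that outputs an estimate $\hat v$, there are a constant $c>0$ and simple instances with arbitrarily large $T\ge2^{c\sqrt{m+n}}$ on which*

$$\mathbb P\big(|\hat v-v^*|>T^{1/2-\delta}\big)>1/3.$$

By Proposition 1, the exponent $1/2$ is the right one in both theorems.

### 4.1 Definition of the verification game

Fix an integer $b\ge8$. Take a formula with at most three literals per clause and $N=bK$ variables, each occurring at most three times. Suppose that its number of satisfying assignments is $a^*\in\{0,1\}$. We define a game whose value reveals $a^*$.

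**Polynomials.** Let $L=2b$ and $q=2^L$. Identify the field $\mathbb F$ of size $q$ with $\{0,1\}^L$, and identify a subset $\mathbb B\subset\mathbb F$ with $\{0,1\}^b$. Each of the $b$ bits on $\mathbb B$ is interpolated by a polynomial of degree less than $2^b$.

Divide the variables into $K$ blocks of size $b$, and replace those of block $k$ by these polynomials in $X_k$. Replace a negation of $x$ by $1-x$ and a clause by $1-\prod(1-\text{literal})$. The product $f(X_1,\dots,X_K)$ over clauses is the indicator of satisfaction on $\mathbb B^K$. Its degree in each variable is at most $3b2^b\le q/10$.

Let $\mathcal P$ be the set of univariate polynomials of degree at most $q/10$, and let $\sigma(P)=\sum_{x\in\mathbb B}P(x)$. Given *challenges* $\rho_1,\dots,\rho_K\in\mathbb F$, put

$$P_k(X)=\sum_{x_{k+1},\dots,x_K\in\mathbb B}f(\rho_1,\dots,\rho_{k-1},X,x_{k+1},\dots,x_K)\in\mathcal P .$$

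With the convention $\sigma(P_{K+1})=f(\rho_1,\dots,\rho_K)$, we have the sum-check identities

$$\sigma(P_1)=a^*,\qquad \sigma(P_{k+1})=P_k(\rho_k)\quad(k\in[K]). \tag{2}$$

**Encoding.** For $v\in\mathbb F$, let $\chi(v)=((-1)^{v\cdot e})_{e\in\{0,1\}^L}$, where $v\cdot e$ is the inner product of bit strings. Then $\|\chi(v)-\chi(v')\|=1$ for $v\ne v'$.

Let $\mathrm{Enc}(P)\in\{\pm1\}^{q^2}$ consist of the blocks $\chi(P(\rho))$, $\rho\in\mathbb F$. Extend $\mathrm{Enc}$ linearly to distributions $\mu$ on $\mathcal P$. Distinct members of $\mathcal P$ agree on at most a tenth of $\mathbb F$, and $\mathrm{Enc}(P)$ is a vertex of the cube. Therefore

$$\|\mathrm{Enc}(\mu)-\mathrm{Enc}(P)\|\ge\tfrac9{10}(1-\mu(P)),\qquad \|\mathrm{Enc}(\mu)(\rho)-\mathrm{Enc}(P)(\rho)\|\le1-\mu(P). \tag{3}$$

**Scales.** Let $g$ be the least power of two above $\kappa_0L$, where $\kappa_0$ is a sufficiently large absolute constant, and put $\varepsilon=L/g$. We may assume $\delta\le1/6$. Set

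$$R=g^{4K},\quad T=R^{6\lceil2/\delta\rceil},\quad M_k=Tg^{-8k},\quad s_k=\sqrt T\,g^{-4k-2},\quad W_k=g^{k-K}.$$

**Challenges and messages.** There are $L$ signals. Bit $i$ of $\rho_k$ equals one exactly when

$$Z_i(T)\bmod s_k\in[s_k/4,\,3s_k/4).$$

For each $k\in[K]$ there are $q^2$ slow variables with quota $M_k$. Under the map $u\mapsto2u-1$ they form the *message* $y_k\in[-1,1]^{q^2}$, with blocks $y_k(\rho)$.

**Cost.** For a proposed answer $a\in\{0,1\}$, the cost is

$$\Psi_a=\min_{\mu_1,\dots,\mu_K}\Big\{W_0\|\chi(a)-2c_1\|+\sum_{k=1}^KW_k\Big(\|y_k(\rho_k)-2c_{k+1}\|+5\|y_k-\mathrm{Enc}(\mu_k)\|\Big)\Big\}. \tag{4}$$

The minimum is over distributions on $\mathcal P$, and

$$c_k=\sum_P\mu_k(P)\chi(\sigma(P))\quad(k\le K),\qquad c_{K+1}=\chi(f(\rho_1,\dots,\rho_K)).$$

Note that $0\le\Psi_a\le26$. Let $\Psi_a^*$ be the infimum of $\mathrm E\Psi_a$ over strategies.

### 4.2 Analysis of the game

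**Proposition 3.** *For all large $K$, $\ \Psi^*_{1-a^*}-\Psi^*_{a^*}\ge g^{-K}/2$.*

Here is the idea. With $2M_k$ time left, the first $k-1$ challenges are usually predictable, and there is still time to send $\mathrm{Enc}(P_k)$. With $M_k/g^2$ time left, message $k$ is almost fixed while $\rho_k$ is still almost uniform. So if message $k+1$ is likely to be truthful, it pays to make message $k$ truthful.

The factor 2 in (4) stops late revisions from accumulating. When $c_{k+1}$ is nearly truthful, each coordinate of $2c_{k+1}$ has the correct sign and absolute value at least one. The incentive for message $k$ is then exactly the same as under full truthfulness.

**Proposition 4.** *For all large $K$ and each $a\in\{0,1\}$, one can construct in time polynomial in $K$ a hinge program of size $O_b(K)$ whose value satisfies*

$$\big|G_a^*-G_{\rm circ}-R^{-9}\Psi_a^*\big|=O_b(R^{-10}),$$

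*where $G_{\rm circ}$ does not depend on $a$.*

Propositions 2–4 turn the formula into two simple instances. After subtracting known constants, their optimal revenues differ by at least $\sqrt T/R^{10}$, and the sign of the difference gives $a^*$. Each round eliminates $b$ Boolean variables but multiplies $T$ by only a polynomial in $b$. For large $b$, any fixed power of $T$ is therefore too little time to find $a^*$. Appendix C contains the complete proofs.

## 5. Conclusion and Discussion

On each fixed network, re-solving has bounded loss. Under rETH, no efficient policy has a bounded loss with a constant polynomial in the network size. Among guarantees with a polynomial prefactor, static booking limits already attain the best exponent of $T$, and the DLP already attains the best exponent among efficiently computable bounds. For simple instances, the change occurs between two and three resources per class.

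These are worst-case statements about highly artificial networks, and they do not predict performance on airline data. They show that a better guarantee must use more of the network's structure than short itineraries and large capacities.

Two questions remain. One is the gap between the exponents $\sqrt{m+n}$ and $m$ in Table 1. The other is whether quasi-polynomial time suffices for a polynomial loss, since our construction has only $O(\log T)$ rounds.

## References

Arlotto, A., I. Gurvich. 2019. Uniformly bounded regret in the multisecretary problem. *Stochastic Systems* 9(3).

Azar, P. D., S. Micali. 2012. Rational proofs. *Proc. STOC*.

Bumpensanti, P., H. Wang. 2020. A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Science* 66(7). arXiv:1802.06192.

Calabro, C., R. Impagliazzo, V. Kabanets, R. Paturi. 2008. The complexity of Unique $k$-SAT: An isolation lemma for $k$-CNFs. *J. Computer and System Sciences* 74(3).

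Gallego, G., G. van Ryzin. 1997. A multiproduct dynamic pricing problem and its applications to network yield management. *Operations Research* 45(1).

Hanasusanto, G. A., D. Kuhn, W. Wiesemann. 2016. A comment on "Computational complexity of stochastic programming problems." *Mathematical Programming* 159.

Impagliazzo, R., R. Paturi, F. Zane. 2001. Which problems have strongly exponential complexity? *J. Computer and System Sciences* 63(4).

Jasin, S., S. Kumar. 2012. A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. *Mathematics of Operations Research* 37(2).

Li, G., Z. Wang, J. Zhang. 2024. Infrequent resolving algorithm for online linear programming. arXiv:2408.00465.

Li, M., J. Zhang. 2026. A first-order learning algorithm for online resource allocation with constant regret. arXiv:2609.05895.

Lund, C., L. Fortnow, H. Karloff, N. Nisan. 1992. Algebraic methods for interactive proof systems. *J. ACM* 39(4).

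Papadimitriou, C. 1985. Games against nature. *J. Computer and System Sciences* 31(2).

Papadimitriou, C., T. Pollner, A. Saberi, D. Wajc. 2021. Online stochastic max-weight bipartite matching: Beyond prophet inequalities. arXiv:2102.10261.

Reiman, M. I., Q. Wang. 2008. An asymptotically optimal policy for a quantity-based network revenue management problem. *Mathematics of Operations Research* 33(2).

Schrijver, A. 1986. *Theory of Linear and Integer Programming*. Wiley.

Talluri, K., G. van Ryzin. 1998. An analysis of bid-price controls for network revenue management. *Management Science* 44(11).

Telgarsky, M. 2016. Benefits of depth in neural networks. *Proc. COLT*.

Teng, Y., Z. Yang. 2026. Computational hardness of online stochastic matching. arXiv:2611.23157.

Vera, A., S. Banerjee. 2021. The Bayesian prophet: A low-regret framework for online decision making. *Management Science* 67(3).

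Zhang. 2026. Cited as reported in Li and Zhang (2026), §3.2.

## Appendix A. Proof of Proposition 1

*Part 1.* Let $x$ solve the DLP, and accept the first $\lfloor x_j\rfloor$ customers of class $j$. The expected number accepted is at least $x_j-1-\sqrt{\lambda_jT}$. The gap is thus at most $3n(1+\sqrt{2T})\le8n\sqrt T$.

*Part 2.* We combine the epoch argument of Bumpensanti and Wang (2020) with the one-half threshold of Vera and Banerjee (2021). With time $t>1$ left, solve the DLP of the remaining problem, obtaining $x$. For the next $t/8$ time units, accept class $j$, capacity permitting, exactly when $x_j\ge\lambda_jt/2$. Repeat until $t\le1$, then reject everyone.

Let $N_j$ be the demand in the epoch and $D_j$ the total remaining demand. Suppose that $N_j\le\lambda_jt/4$ and $|D_j-\lambda_jt|\le t/(24n\alpha)$ for all $j$. By Poisson tail bounds, this fails with probability $O(n)e^{-\Omega(t/(n\alpha)^2)}$.

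We use Theorem 10.5 of Schrijver (1986). Consider an LP in $n$ variables whose invertible constraint submatrices have inverse entries at most $\beta$ in absolute value. If its right-hand side changes by at most $\eta$ in each coordinate and the optimum stays finite, then each old optimal solution is within $n\beta\eta$, in each coordinate, of a new one.

For the constraint matrix $(A;I;-I)$ we can take $\beta=3\alpha$. So some hindsight solution $z$ has $|z_j-x_j|\le t/8$ for all $j$. Hence $z_j\ge N_j$ for accepted classes and $z_j\le D_j-N_j$ for rejected classes, and the epoch loses no hindsight value.

Otherwise the epoch loses at most $3\sum_jD_j$. By Cauchy–Schwarz, its expected loss is $O(n^{3/2}t)e^{-\Omega(t/(n\alpha)^2)}$. Summing over the geometric sequence of epochs and adding $6n$ for the end gives $O(n^4\alpha^2)$.

Cramer's rule and Hadamard's inequality give $\alpha^2\le3^m$. With at most two ones per column, each component of an invertible submatrix is either a tree with one single-resource column or a graph with one cycle, which is odd. Its inverse has entries in $\{0,\pm\frac12,\pm1\}$, so $\alpha=1$. ∎

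## Appendix B. Proof of Proposition 2

Put $S=\sqrt T/(4\nu)$ and $\tau=T^{2/3}$. We may assume that every variable appears in some form. Steps 1–4 build and analyze a network with capacities in $[0,2T]$. Step 5 moves the capacities into $[T,3T]$.

**Step 1: rounding.** Represent signal $i$ by the variable $Z_i/(2T)$, where $Z_i=Z_i(T)$. Give each variable a range $M$: its quota if it is slow, $\tau$ if it is fast, and $2T$ if it is a signal. In $S\ell_l$, a variable of range $M$ then has a coefficient of absolute value at most $M/(4\nu)$.

Round each coefficient toward zero to an even integer, and round the constant term to an integer. Call the result $h_l$. Let $H(u,Z)=\min_w\sum_lh_l^+$ and $H^*=\inf\mathrm EH$. Then:

- $|H^*-SG^*|\le2\nu$;
- the absolute coefficients of the $u_j$, summed over all forms, are at most $\sqrt T/4$, and those of the $Z_i$ are at most $1/4$;
- $|h_l|\le\tau$ whenever $|Z_i-T|\le\tau$ for all $i$.

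**Step 2: the network.** Give each variable a *root* class with the same range, and grow a tree from it by splits (1). When the variable has value $v$, assign the root the *nominal count* $Mv$. Define the other nominal counts by equality in (1). A descendant of range $2^p$ then has nominal count $2^pv$ at even depth and $2^p(1-v)$ at odd depth.

If the variable appears in $J$ forms, first build a complete tree of depth $\lceil\log_2J\rceil$ and assign a different leaf to each form. These leaves have range $M'\ge M/(2\nu)$. Split each assigned leaf, then one of its children, and so on. This leaves an unsplit descendant of each range $M'/2,\dots,4,2$.

Let $\kappa$ be the variable's coefficient in the form. It is even, and $|\kappa|\le M'/2$. For each binary digit $2^p$ of $|\kappa|$, consider the descendant of range $2^p$. If its slope in $v$ has the opposite sign to $\kappa$, *select* it. Otherwise split it and select both children. The selected nominal counts sum to a constant minus $\kappa v$.

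For each form $l$, add a *hinge resource*, used by all classes selected for that form and by a new filler class. Choose its capacity $C_l$ so that, identically in the variables,

$$C_l-\tau-\sum(\text{selected nominal counts})=h_l. \tag{5}$$

Setting all variables to zero shows that $C_l$ is an integer. Setting every $Z_i=T$ shows that $0\le C_l\le2\tau+T/2\le2T$.

The filler also shares a resource of capacity $\tau$ with a second filler, which uses nothing else. Each signal root gets a private resource of capacity $2T$.

Slow roots and signal roots have arrival rate 1, and all other classes have rate 2. Every class uses at most three resources, and $m+n=O(\nu\log T)$. Fares equal the number of resources used, so revenue is total capacity minus the total unsold capacity $U$.

**Step 3: every policy has $\mathrm EU\ge LT+H^*$.** The final counts of the slow and fast roots define $u$ and $w$ with coordinates in $[0,1]$. The decisions on slow roots form a strategy, with the rate-2 streams serving as its random seed.

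Compute nominal counts from $(u,w,Z)$. Let $e$ denote the absolute difference between the actual and nominal counts of a class. It is zero at slow and fast roots. At signal root $i$, the private resource has $2T-Z_i+e$ units unsold.

Consider a split whose three resources have unsold amounts $U_1,U_2,U_3$. The signed errors of the two children have a sum of absolute value at most $e(\text{parent})+U_1$. Their difference has absolute value at most $U_2+U_3$. Since $|x|+|y|=\max\{|x+y|,|x-y|\}$,

$$e(\text{child 1})+e(\text{child 2})\le e(\text{parent})+U_1+U_2+U_3 .$$

Selected classes are distinct leaves. Their total error is therefore at most the total error of the signal roots plus the unsold capacity of all split resources.

The filler's count is at most $\tau$. By (5), the unsold capacity of hinge resource $l$ is at least $h_l^+$ minus the errors of its selected classes. Summing over all resources gives

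$$U\ge\sum_i(2T-Z_i)+\sum_lh_l^+ .$$

Taking expectations proves the claim.

**Step 4: every strategy yields a policy with $\mathrm EU\le LT+\mathrm EH+O(\nu T^{1/3})$.** Follow the strategy on slow roots until $T-\tau$ and then stop, with values $\bar u$. Accept all signal customers until $T-\tau$, and put $\bar Z_i=Z_i(T-\tau)+\tau$. At that time, choose $w$ optimally for $(\bar u,\bar Z)$.

Give every tree class, including roots and helpers, its nominal count at $(\bar u,w,\bar Z)$ as a *target*. Give the first filler of form $l$ the target $\tau+\min\{h_l,0\}$, and give the second the rest of $\tau$. After $T-\tau$, accept a customer exactly when the resulting count does not exceed the target.

Non-root classes in slow and signal trees must start earlier. For such a class and $t\le T-\tau$, let $N(t)$ be its nominal count computed from the current slow count, or from the forecast $Z_i(t)+T-t$. Its target is $N^*=N(T-\tau)$. At time $t$, accept exactly when the resulting count is at most $N(t)-(T-t)$. Fillers and classes in fast trees are rejected before $T-\tau$. A customer who does not fit is always rejected.

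Let $\mathcal R$ be the event that every stream is within $\tau/10$ of its mean on every time interval. By the exponential maximal inequality, $\mathbb P(\mathcal R^c)\le ne^{-\Omega(T^{1/3})}$.

On $\mathcal R$, the targets are nonnegative and feasible. They leave $\sum_i(2T-\bar Z_i)+H(\bar u,\bar Z)$ units unsold. Non-root nominal counts have slope at most $1/2$ in absolute value with respect to the root count, so

$$0\le N(t)\le T,\qquad |N^*-N(t)|\le(T-t)/2 .$$

Hence no count ever exceeds its target, and all intended acceptances fit.

On $\mathcal R$, every rate-2 class also reaches the integer part of its target. Fillers and classes in fast trees have targets at most $\tau$ and receive at least $1.9\tau$ arrivals after $T-\tau$. For any other rate-2 class, let $t$ be its last rejection time up to $T-\tau$, or $0$ if there is none. Its count at $t$ exceeds

$$N(t)-(T-t)-1\ge N^*-1.5(T-t)-1,$$

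and at least $1.9(T-t)$ arrivals follow. They are accepted until the target is reached.

Signal root $i$ falls short of its target by $(\bar Z_i-Z_i)^+$, which has mean at most $\sqrt\tau$. The event $\mathcal R^c$ contributes $o(1)$. Thus

$$\mathrm EU\le LT+\mathrm EH(\bar u,\bar Z)+3n+2L\sqrt\tau+o(1).$$

Finally, $\mathrm E|u_j-\bar u_j|\le\tau/M_j\le T^{-1/6}$ and $\mathrm E|Z_i-\bar Z_i|\le T^{1/3}$. By Step 1, $\mathrm EH(\bar u,\bar Z)\le\mathrm EH(u,Z)+T^{1/3}$.

**Step 5: enlarging the capacities.** Add $T$ to each of the $m$ capacities. For each resource, add a class of rate 2 and fare 3 that uses it and two new private resources of capacity $T$. Accepting up to $T$ customers of each new class shows that the optimal revenue rises by at least $3mT-O(m)$.

Conversely, suppose that a policy for the enlarged network lets the old classes exceed the old capacity of resource $l$ by $k_l\ge0$. The new classes then earn at most $3mT-3\sum_lk_l$. Imitate this policy in the old network, rejecting customers who do not fit. At most $\sum_lk_l$ additional customers are rejected, each with fare at most 3. So the optimal revenue rises by at most $3mT$.

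The enlarged instance is simple. Take $V$ to be the total old capacity plus $3mT$. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Theorems 1 and 2

Fix an efficient estimator, and let $\gamma$ be the constant of Lemma 1 in Appendix D. Since $g=O(b)$,

$$\log_2T=O\!\Big(\frac{N\log b}{\delta b}\Big).$$

Choose $b$ so large that the estimator runs in time $O(2^{\gamma N/2})$ on simple instances with this horizon and $m+n\le T$.

Take a formula as in Lemma 1. Make $N$ a multiple of $b$ by adding variables fixed by unit clauses. Apply Propositions 4 and 2 for $a=0$ and $a=1$, with a common size bound $\nu=O_b(K)$. This gives two simple instances with optimal revenues $v_a^*$ and known constants $V_a$. They have $m+n=O_b(\log^2T)$, so $T\ge2^{c\sqrt{m+n}}$ for a constant $c>0$.

Since $T^{1/6}\ge T^\delta\ge R^{12}$, Proposition 3 gives, for large $K$,

$$\begin{aligned}(v^*_{a^*}-V_{a^*})-(v^*_{1-a^*}-V_{1-a^*})&\ge\frac{\sqrt T}{4\nu R^9}\Big(\frac{R^{-1/4}}2-O_b(R^{-1})\Big)-O(\nu T^{1/3})\\&\ge\frac{\sqrt T}{R^{10}}>2T^{1/2-\delta}.\end{aligned}$$

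Suppose that, for all large $K$, the estimator has error at most $T^{1/2-\delta}$ with probability at least $2/3$ on these instances. Medians of a constant number of runs then determine $a^*$ with bounded error in time $O(2^{\gamma N})$. This contradicts Lemma 1 and proves Theorem 2.

Now let $\pi$ be an efficient policy. Revenue is at most $3mT$, so the average of $O(m^2T^2)$ simulated runs is within 1 of $v^\pi$ with probability at least $0.9$. The simulation is efficient. A run has $O(nT)$ arrivals except with negligible probability, and the polynomially many bits of arrival times that $\pi$ reads can be sampled with negligible error.

Apply Theorem 2 with $\delta/2$ to this estimator. On the resulting instances,

$$v^*-v^\pi>T^{1/2-\delta/2}-1>T^{1/2-\delta}$$

for large $T$. The last sentence of Theorem 1 follows by halving $\delta$ again, because $2^{o(\sqrt{m+n})}=T^{o(1)}$ on these instances. ∎

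### C.2 Proof of Proposition 3

Let $a=1-a^*$. Fix a strategy with $\mathrm E\Psi_a\le\Psi_a^*+1/R$, and fix minimizers $\mu_k$ in (4) on each sample path.

Round $k$ *opens* at time $T-2M_k$ and *closes* at time $T-M_k/g^2$. Let $\mathcal O_k\subset\mathcal C_k\subset\mathcal O_{k+1}$ be the information available at these times. Define the event

$$\mathcal A_k=\{\|y_k-\mathrm{Enc}(P_k)\|\le1/10\},$$

and let $\mathcal A_{K+1}$ be the sure event.

**Step 1: accurate messages give exact incentives.** We claim that on $\mathcal A_k$, for every $z\in[-1,1]^q$,

$$\|z-2c_k\|-\|\chi(\sigma(P_k))-2c_k\|=\|z-\chi(\sigma(P_k))\|. \tag{6}$$

For $k\le K$, compare $\mu_k$ with the point mass at $P_k$. The term containing $c_k$ changes by at most $3W_{k-1}$, so optimality gives $5\|y_k-\mathrm{Enc}(\mu_k)\|\le\frac12+\frac3g$. By (3),

$$\tfrac9{10}(1-\mu_k(P_k))\le\tfrac15+\tfrac1g,$$

and so $\mu_k(P_k)\ge3/4$. Each coordinate of $2c_k$ therefore has absolute value at least one and the same sign as in $\chi(\sigma(P_k))$. This also holds for $k=K+1$, and it implies (6) coordinate by coordinate.

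**Step 2: timing of the challenges.** Let $\hat Z_i^k=Z_i(T-2M_k)+2M_k$ be the forecast of $Z_i(T)$ when round $k$ opens. Let $\hat P_k$ be the polynomial $P_k$ computed from these forecasts. Let $\mathcal S_1$ be the sure event, and for $2\le k\le K$ let

$$\mathcal S_k=\Big\{\mathrm{dist}\big(\hat Z_i^k,\tfrac{s_{k-1}}4\mathbb Z\big)>\tfrac{s_{k-1}}g\ \text{ for all }i\Big\}\in\mathcal O_k .$$

We claim that

$$\mathbb P(\hat P_k\ne P_k\mid\mathcal O_k)=O(\varepsilon)\quad\text{on }\mathcal S_k, \tag{7}$$

$$\mathbb P(\rho_k=\rho\mid\mathcal C_k)=(1\pm O(\varepsilon))/q\quad\text{for all }\rho\in\mathbb F, \tag{8}$$

$$\mathbb P(\mathcal S_{k+1}^c\mid\mathcal C_k)=O(\varepsilon)\quad\text{for }k<K. \tag{9}$$

For (7), the case $k=1$ is trivial. For $k\ge2$, the bits of $\rho_1,\dots,\rho_{k-1}$ change only at multiples of $s_{k-1}/4$. The forecast error has variance $2M_k$, and $s_{k-1}/g=g\sqrt{M_k}$. Chebyshev's inequality bounds the probability by $2L/g^2$.

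For (8), the signal increments after closing are independent Poisson variables with mean $M_k/g^2=g^2s_k^2$. By Lemma 2, each residue modulo $s_k$ has probability $(1\pm1/g)/s_k$.

For (9), the increments between closing and the next opening have mean at least $g^2s_k^2/2$. So each residue of $\hat Z_i^{k+1}$ has conditional probability at most $2/s_k$. Only $O(s_k/g)$ residues are excluded by $\mathcal S_{k+1}$.

**Step 3: a deviation.** Define

$$\mathcal B_k=\mathcal S_k\cap\{\mathbb P(\mathcal A_k^c\mid\mathcal O_k)>1/10\}\in\mathcal O_k,\qquad\mathcal B_{K+1}=\emptyset.$$

Fix $k\le K$ and write $\hat y=\mathrm{Enc}(\hat P_k)$. Simulate the original strategy and change only its decisions on message $k$. Accept nothing for this message before round $k$ opens. Afterwards proceed as follows.

- On $\mathcal B_k$, fill the quota in the coordinates where $\hat y$ equals 1, and accept nothing in the others.
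- Off $\mathcal B_k$, accept an arrival whenever the new count is below the original strategy's count, including its decision on this arrival.

Suppose that each of the $q^2$ streams has at least $M_k$ arrivals after opening. Then the new message is $\hat y$ on $\mathcal B_k$. Off $\mathcal B_k$ it is $y_k$: a deficit that disappears never returns, and one that never disappears would require $M_k$ acceptances with the count still below the quota. By Chebyshev's inequality, the supposition fails with probability at most $2q^2/M_k$.

On $\mathcal B_k$, evaluate (4) for the new message with $\mu_k$ replaced by the point mass at $\hat P_k$. The cost falls by at least $W_kX$, where

$$X=\|y_k(\rho_k)-2c_{k+1}\|-\|\hat y(\rho_k)-2c_{k+1}\|+5\min_\mu\|y_k-\mathrm{Enc}(\mu)\|-3/g .$$

The original strategy is within $1/R$ of optimal. So for large $K$,

$$W_k\,\mathrm E[X\mathbf 1_{\mathcal B_k}]\le1/R+52q^2/M_k\le2/R. \tag{10}$$

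**Step 4: the gain from the deviation.** Let $\bar y$ be the value of the original message $k$ at closing. Each coordinate of $|y_k-\bar y|$ is at most $2/M_k$ times the number of later arrivals in its stream. These arrivals are independent of $(\mathcal C_k,\rho_k)$. Hence $\|y_k-\bar y\|$ and $\|y_k(\rho_k)-\bar y(\rho_k)\|$ have conditional means at most $2/g^2$ given $\mathcal C_k$. We may therefore replace $y_k$ by $\bar y$ in $\mathrm E[X\mid\mathcal C_k]$ at a cost of $O(\varepsilon)$.

Let $\mathcal F=\mathcal A_{k+1}^c\cup\{\hat P_k\ne P_k\}$, and let $\bar\mu$ minimize $\|\bar y-\mathrm{Enc}(\mu)\|$. Define the $\mathcal C_k$-measurable quantities

$$x=\|\bar y-\hat y\|,\qquad d=\|\bar y-\mathrm{Enc}(\bar\mu)\|,\qquad p=\mathbb P(\mathcal F\mid\mathcal C_k).$$

Put $Y=\|\bar y(\rho_k)-\hat y(\rho_k)\|$. By (2) and (6), the difference

$$\|\bar y(\rho_k)-2c_{k+1}\|-\|\hat y(\rho_k)-2c_{k+1}\|$$

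equals $Y$ off $\mathcal F$. On $\mathcal F$ it is at least $-Y$, by the triangle inequality.

The two parts of (3) give

$$Y\le\|\bar y(\rho_k)-\mathrm{Enc}(\bar\mu)(\rho_k)\|+\tfrac{10}9(x+d).$$

So by (8),

$$\mathrm E[Y\mid\mathcal C_k]\ge x-O(\varepsilon),\qquad\mathrm E[Y\mathbf 1_{\mathcal F}\mid\mathcal C_k]\le d+\tfrac{10}9p(x+d)+O(\varepsilon).$$

Since $p\le1$ and $x\le2$, it follows that

$$\mathrm E[X\mid\mathcal C_k]\ge x+3d-\tfrac{20}9p(x+d)-O(\varepsilon)\ge\tfrac x2-4\cdot\mathbf 1\{p>\tfrac15\}-O(\varepsilon). \tag{11}$$

On $\mathcal B_k$, the conditional mean of $\|y_k-\mathrm{Enc}(P_k)\|$ given $\mathcal O_k$ is at least $1/100$. Together with (7), this gives

$$\mathrm E[x\mid\mathcal O_k]\ge\tfrac1{100}-O(\varepsilon)\quad\text{on }\mathcal B_k. \tag{12}$$

Conditioning on $\mathcal O_{k+1}$ and using (9), we also have

$$p\le\mathbb P(\hat P_k\ne P_k\mid\mathcal C_k)+\mathbb P(\mathcal B_{k+1}\mid\mathcal C_k)+\tfrac1{10}+O(\varepsilon).$$

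This is immediate when $k=K$. If $p>1/5$, the first two terms sum to more than $1/20$. Markov's inequality and (7) yield

$$\mathbb P(\mathcal B_k\cap\{p>\tfrac15\})\le O(\varepsilon)\,\mathbb P(\mathcal B_k)+20\,\mathbb P(\mathcal B_{k+1}). \tag{13}$$

**Step 5: induction.** Combine (10)–(13), and use $RW_k\ge g^{3K}$:

$$\big(\tfrac1{200}-O(\varepsilon)\big)\mathbb P(\mathcal B_k)\le80\,\mathbb P(\mathcal B_{k+1})+2g^{-3K}.$$

The $O(\varepsilon)$ errors multiply $\mathbb P(\mathcal B_k)$, so they do not accumulate over rounds. For $\kappa_0$ large enough,

$$\mathbb P(\mathcal B_k)\le g\big(\mathbb P(\mathcal B_{k+1})+g^{-3K}\big).$$

Hence $\mathbb P(\mathcal B_1)\le Kg^{-2K}\le1/10$, and therefore $\mathbb P(\mathcal A_1)\ge4/5$.

Now use the same strategy and the same $\mu_k$ with the answer $a^*$ in place of $a$. By (2) and (6), the cost falls by $W_0$ on $\mathcal A_1$. Elsewhere it rises by at most $W_0$. Thus

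$$\Psi_{a^*}^*\le\Psi_a^*+1/R-\tfrac35W_0\le\Psi_a^*-g^{-K}/2 .\qquad∎$$

### C.3 Proof of Proposition 4

The challenges are highly nonconvex functions of the signals. We compute them with a circuit, and use penalties to make the fast variables follow that circuit.

**Step 1: the circuit.** Let $\mathrm{cl}(x)=\min\{1,x^+\}$. A *gate* applies $\mathrm{cl}$ to an affine function of $\xi$ and earlier gates. For each signal, with total $Z$ and normalized value $\xi$, set

$$z_0=\mathrm{cl}\Big(\frac12+\frac{\xi}{2R}\Big),\qquad z_j=\mathrm{cl}\big(\mathrm{cl}(2z_{j-1})-\mathrm{cl}(2z_{j-1}-1)\big)$$

for $1\le j\le J$, where $2^J=4R^2g^2$. This iterates the tent map, so $z_j=\mathrm{dist}(2^jz_0,2\mathbb Z)$.

If $|\xi|\le R$ and $2^j=4R\sqrt T/s_k$, then $z_j=2\,\mathrm{dist}(Z,s_k\mathbb Z)/s_k$, because $s_k$ divides $\sqrt T$. For each $k\in[K]$, attach to this $z_j$ the threshold gate

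$$\mathrm{cl}\big(\tfrac12+R^2(z_j-\tfrac12)\big).$$

Let $\mathcal E$ be the event that every signal satisfies $|\xi|\le R$ and $\mathrm{dist}(Z,\frac{s_K}4\mathbb Z)\ge s_K/R$. Chebyshev's inequality and Lemma 2 give $\mathbb P(\mathcal E^c)=O(L/R)$. On $\mathcal E$,

$$|z_j-\tfrac12|\ge\frac{2s_K}{Rs_k}\ge\frac2{R^2},$$

so the threshold gates output exactly the bits of the challenges.

The gates $\mathrm{cl}(x+x'-1)$ and $\mathrm{cl}(1-x)$ implement AND and NOT. Use them to compute the indicators $e_{k,\rho}=\mathbf 1\{\rho_k=\rho\}$ and the coordinates of $(1+c_{K+1})/2$. Each clause factor of $f$ depends on at most three challenges, and the factors can be multiplied along a balanced tree. This Boolean part has size $O_b(K)$ and depth $O_b(\log K)$.

**Step 2: the cost as a sum of hinges.** Introduce a fast variable $w_i$ for every gate $i$, and a fast variable for every $\mu_k(P)$. In the expression minimized in (4), read $e_{k,\rho}$ and $c_{K+1}$ from the gate variables. Replace $\|y_k(\rho_k)-2c_{k+1}\|$ by

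$$\frac1q\sum_{\rho\in\mathbb F}\sum_{i=1}^q\sum_{\pm}\Big(\pm\big(y_k(\rho)_i-2c_{k+1,i}\big)-3(1-e_{k,\rho})\Big)^+,$$

and add $(4q+5)\sum_k|1-\sum_P\mu_k(P)|$. Call the result $\Phi$. Since $|x|=x^++(-x)^+$, it is a sum of positive parts of affine forms.

Apart from the added penalty, $\Phi$ is $(4q+5)$-Lipschitz in each $\mu_k(P)$. Any $\mu_k$ can be turned into a distribution by a total change of $|1-\sum_P\mu_k(P)|$. So the minimum over $\mu$ is attained at distributions.

For distributions, $|y_k(\rho)_i-2c_{k+1,i}|\le3$. Hence $\min_\mu\Phi=\Psi_a$ when the gate variables hold the correct Boolean values. For arbitrary gate values, $0\le\min_\mu\Phi=O_b(1)$.

**Step 3: enforcing the circuit.** Write gate $i$ as $\mathrm{cl}(\phi_i)$, and let $\phi_{i'i}$ be the coefficient of $w_i$ in the affine function $\phi_{i'}$. Let $B=O_b(1)$ be a Lipschitz constant of $\Phi$ in each gate variable, valid for both values of $a$. Define weights backwards by

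$$\theta_i=B+\sum_{i'>i}|\phi_{i'i}|\,\theta_{i'} .$$

The hinge program has the objective

$$R^{-9}\Big(\sum_i\theta_i\,|w_i-\phi_i(w,\xi)|+\Phi\Big). \tag{14}$$

The ratio $\theta_i/B$ is the sum, over directed paths starting at gate $i$, of the products of absolute coefficients along the path. The tent maps contribute $O(4^J)=O_b(R^4)$, a threshold gate contributes $R^2$, and the Boolean part contributes $K^{O_b(1)}$. So $\theta_i\le R^7$ for large $K$. The coefficients and constants of each $\phi_i$ are at most $R^2$ in absolute value. Thus all those of (14) lie in $[-1,1]$, and the size is $O_b(K)$.

For $w\in[0,1]$ and real $\phi$,

$$|w-\phi|=|w-\mathrm{cl}(\phi)|+|\mathrm{cl}(\phi)-\phi| .$$

Start from any values of the gate variables and reset $w_i$ to $\mathrm{cl}(\phi_i)$ for $i=1,2,\dots$ in turn. A change of size $\Delta$ lowers the $i$th penalty by $\theta_i\Delta$. By the definition of $\theta_i$, it raises the later penalties and $\Phi$ by at most $\theta_i\Delta$ in total. So the minimum in (14) is attained at the circuit's own values.

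At those values, the penalty part of (14) depends only on $\xi$. Let $G_{\rm circ}$ be its mean. The remaining part equals $R^{-9}\Psi_a$ on $\mathcal E$, and differs from it by $O_b(R^{-9})$ elsewhere. Taking expectations and then the infimum over strategies completes the proof. ∎

## Appendix D. Lemmas

**Lemma 1.** *Consider formulas with $N$ variables, at most three literals per clause, at most three occurrences of each variable, and at most one satisfying assignment. Under rETH there is $\gamma>0$ such that no bounded-error randomized algorithm decides their satisfiability in time $O(2^{\gamma N})$.*

*Proof.* Calabro et al. (2008) prove that if 3-SAT with at most one solution has randomized $O(2^{\eta N})$ algorithms for every $\eta>0$, then so does 3-SAT. So under rETH there is $\gamma_1>0$ for which the former problem has no $O(2^{\gamma_1N})$ algorithm.

The sparsification lemma of Impagliazzo et al. (2001) writes such a formula as a disjunction of at most $2^{\gamma_1N/3}$ 3-SAT formulas on the same variables. Each has at most $C'N$ clauses for a constant $C'$, and the procedure takes time $2^{\gamma_1N/3}\mathrm{poly}(N)$. Each of these formulas has at most one solution.

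Replace the occurrences of every repeated variable by fresh copies joined in a cycle of implications. This preserves the number of solutions. It leaves at most $(3C'+1)N$ variables, each occurring at most three times. An algorithm with $\gamma=\gamma_1/(9C'+3)$, repeated $O(N)$ times on each formula, would contradict the choice of $\gamma_1$. ∎

**Lemma 2.** *If $Z$ is Poisson with mean $t\ge1$, then for all integers $s\ge1$ and $j$,*

$$|\mathbb P(Z\equiv j\bmod s)-1/s|\le t^{-1/2}.$$

*Proof.* The mass function of $Z$ is unimodal. By Stirling's inequality, its maximum is at most $(2\pi\lfloor t\rfloor)^{-1/2}\le t^{-1/2}$. For each level $h>0$, the integers with mass above $h$ form an interval $I_h$. The number of its elements congruent to $j$ differs from $|I_h|/s$ by at most one. Integrate over $0<h\le t^{-1/2}$. ∎
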